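# When More Workers Make Training Diverge: Almost-Sure Stability of Outer Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In Local SGD and DiLoCo, $W$ workers each take $K$ local steps, and an outer optimizer acts on their average displacement. On random quadratics, the mean-square stability of this scheme is known exactly, and adding workers can only improve it. A second moment, however, need not describe an actual run. For long blocks of local steps we determine when the run itself converges, and we find that the role of the workers is reversed. For fixed $W$, stability holds when the expected logarithmic growth of the *worst* worker is smaller than the contraction of the outer step. A single extra worker can therefore turn almost-sure convergence into almost-sure divergence. For arbitrary $W$ we compute the rate of divergence and find a transition where the tail index of the inner SGD equals one. Above it, every number of workers is safe. Below it, training converges with few workers, diverges with more, and converges again with many more. Finally, discarding unusually long pseudo-gradients removes this instability. It also reduces the number of workers needed for mean-square stability from exponential in $K$ to a constant, with a matching lower bound.

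| Inner SGD | Averaging, mean square (Sharma et al., 2026) | Averaging, almost surely (Corollary 4) | Trimming, mean square (Theorem 5) |
|---|---|---|---|
| tail index $s^\star>2$ | every $W$ | every $W$ | every $W$ |
| $1<s^\star<2$ | needs $W\gtrsim e^{\Lambda(2)K}$ | every $W$ | $W\ge2$ |
| $0<s^\star<1$ | needs $W\gtrsim e^{\Lambda(2)K}$ | $W<e^{c_-K}$ or $W>e^{c_+K}$ | $W>2/s^\star$ |
| divergent | needs $W\gtrsim e^{\Lambda(2)K}$ | $W>e^{c_+K}$ | not treated |

**Table 1: Stable numbers of workers for long blocks with stable mean dynamics.** Exponential thresholds are given up to factors $e^{o(K)}$.

## 1 Introduction

Distributed training saves communication by letting workers run independently between synchronizations. At outer step $t$, each of $W$ workers starts from $\theta_t$ and runs a *block* of $K$ SGD steps, with rate $\eta$ and batch size $b$. Worker $w$ reports its *pseudo-gradient* $P_t^{(w)}=\theta_t-\theta^{(w)}_{t,K}$. The outer optimizer, with rate $\alpha>0$ and momentum $0\le\beta<1$, then sets

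$$
P_t=\frac1W\sum_{w=1}^WP_t^{(w)},\qquad u_t=\beta u_{t-1}+P_t,\qquad \theta_{t+1}=\theta_t-\alpha(\beta u_t+P_t).\tag{1}
$$

The choice $(\alpha,\beta)=(1,0)$ is Local SGD (McMahan et al., 2017; Stich, 2019). Other choices give Lookahead (Zhang et al., 2019) and the outer step of DiLoCo (Douillard et al., 2023).

Sharma et al. (2026) found the exact condition for mean-square stability of (1) on random quadratics. They showed that adding workers never hurts, and that below a batch-size threshold exponentially many workers are needed. Mean-square stability implies that a run converges almost surely, but, as they point out, the converse fails. Below their threshold it was therefore unknown what a run does, and whether adding workers helps it. We answer both questions for long blocks.

We make four contributions.

1. For a fixed number of workers, we give an asymptotically exact criterion for almost-sure stability (Theorem 1). It bounds $W$ from *above*. Near the stability edge of SGD, passing from $W$ to $W+1$ workers can cause divergence (Corollary 3).
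2. We determine the phase diagram over all numbers of workers (Theorem 2). Averaging is safe for every $W$ when the tail index of SGD is above one, and it fails on an explicit window of $W$ when the index is below one (Corollary 4).
3. We show that the exponential worker requirement is caused by averaging. A trimmed average needs only $\lfloor2/s^\star\rfloor+1$ workers, and no reweighting of the workers succeeds with fewer than $2/s^\star$ (Theorem 5).
4. We transfer the almost-sure results to interpolating minima of smooth nonlinear losses (Proposition 6).

## 2 Related Work

Exact analyses of two-phase optimizers have concerned moments. Our model is that of Sharma et al. (2026), who extend the SGD threshold of Mulayoff and Michaeli (2024). Agarwala (2026) derives second-moment dynamics in high dimension. Khaled et al. (2025) prove convergence rates under a bounded-variance assumption.

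For sequential SGD, Ziyin et al. (2023) and Chemnitz and Engel (2025) identify the top Lyapunov exponent as the quantity that decides stability. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) connect multiplicative noise to heavy tails. Gürbüzbalaban et al. (2022) show that decentralization can make these tails heavier, using one-step norm bounds without local steps or outer momentum. Yang et al. (2022) clip heavy-tailed pseudo-gradients, and filtering workers by norm is a known defense against Byzantine workers (Gupta et al., 2020). Our trimmed average is a rule of this kind. What is new is its sharp worker count.

Sums of exponentially many random exponentials are described by the random energy model (Derrida, 1981; Ben Arous et al., 2005). Our variational formula has the form found for complex weights by Derrida et al. (1993), and repeated averaging resembles a polymer on the complete graph (Comets et al., 2017). The closest matrix result is that of Huang and Hanin (2026), who reduce a sum of products of Gaussian matrices to a random energy model using rotational invariance. Our matrices come from a finite dataset and have no such invariance. Their sum also drives a recurrence over infinite time, so even very rare cancellations must be controlled.

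## 3 Setup

### 3.1 The recurrence and almost-sure stability

There are finitely many sample losses $\frac12(\theta-\theta^*)^\top h_i(\theta-\theta^*)$ on $\mathbb R^d$, with symmetric $h_i\succeq0$. A minibatch Hessian $H_\xi$ is the average of $b$ of the $h_i$, drawn uniformly with replacement. Put

$$
Q_\xi=I-\eta H_\xi,\qquad \bar Q=\mathbb E\,Q_\xi,\qquad M_K=Q_{\xi_{K-1}}\cdots Q_{\xi_0}.
$$

At outer step $t$, worker $w$ multiplies the error $e_t=\theta_t-\theta^*$ by an independent copy $M_t^{(w)}$ of $M_K$. Let $\hat M_t$ be the average of these copies. We drop the index $t$ when only the law matters. The state $z_t=(e_t,u_{t-1})$ obeys

$$
z_{t+1}=\mathsf T_tz_t,\qquad \mathsf T_t=A-\mathsf B\hat M_t\mathsf E,\tag{2}
$$

where

$$
A=\begin{bmatrix}1-\alpha(1+\beta)&-\alpha\beta^2\\1&\beta\end{bmatrix},\qquad
\mathsf B=\begin{bmatrix}-\alpha(1+\beta)\\1\end{bmatrix},\qquad
\mathsf E=\begin{bmatrix}1&0\end{bmatrix},
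$$

and each entry multiplies the $d\times d$ identity. When $\beta=0$ the buffer is unused, and we take $z_t=e_t$, $A=1-\alpha$, $\mathsf B=-\alpha$ and $\mathsf E=1$.

The matrix $A$ is the outer step for workers that land exactly on $\theta^*$. Its spectral radius satisfies $\rho(A)<1$ if and only if $\alpha<2(1+\beta)/(1+2\beta)$.

Define

$$
\overline\chi=\inf_{\ell\ge1}\frac1\ell\,\mathbb E\log\|\mathsf T_{\ell-1}\cdots\mathsf T_0\|,\qquad
\underline\chi=\sup_{\ell\ge1}\frac1\ell\inf_{\|z\|=1}\mathbb E\log\|\mathsf T_{\ell-1}\cdots\mathsf T_0z\|.
$$

By Fekete's lemma, both are also limits as $\ell\to\infty$. Since $\mathsf T_t$ takes finitely many values, the strong law of large numbers and its martingale version give, for every $z_0\ne0$,

$$
\underline\chi\le\liminf_{t\to\infty}\tfrac1t\log\|z_t\|\le\limsup_{t\to\infty}\tfrac1t\log\|z_t\|\le\overline\chi\qquad\text{almost surely.}
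$$

**Definition 1.** The algorithm is *stable* if $\overline\chi<0$ and *unstable* if $\underline\chi>0$. A statement about $\chi$ is asserted for both $\underline\chi$ and $\overline\chi$.

Instability thus means exponential divergence, with probability one, from every nonzero start.

### 3.2 Moment exponents of the inner steps

The inner steps enter through their Lyapunov exponent and their moment exponents,

$$
\gamma=\lim_{K\to\infty}\tfrac1K\mathbb E\log\|M_K\|,\qquad \Lambda(s)=\lim_{K\to\infty}\tfrac1K\log\mathbb E\|M_K\|^s\quad(s\ge0).
$$

The function $\Lambda$ is convex with $\Lambda(0)=0$. Both limits are infima over $K$, and exchanging two infima gives $\gamma=\inf_{s>0}\Lambda(s)/s$. Plain SGD converges almost surely when $\gamma<0$. The batch-size threshold of Sharma et al. (2026) is the condition $\Lambda(2)<0$.

**Assumption 1.** We have $d\ge2$, the $h_i$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$, and $L=\max_i\|h_i\|$ is a simple eigenvalue of some $h_i$.

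We assume this throughout. For least squares, $h_i=a_ia_i^\top$, it holds whenever $d\ge2$ and the features span $\mathbb R^d$ without splitting into two mutually orthogonal groups.

If $\eta<2/L$, then $\mathbb E\,Q_\xi^2\prec I$ and the mean-square theory suffices. We call a rate $\eta>2/L$ *regular* if every $Q_\xi$ is invertible and $\eta(\lambda+\lambda')\ne2$ for all distinct eigenvalues $\lambda,\lambda'$ of the same $h_i$. Only finitely many rates above $2/L$ fail to be regular.

At a regular rate, the event that one sharpest sample is drawn throughout the block shows that $\Lambda(s)\to\infty$. If $\gamma<0$, the function $\Lambda$ therefore has a unique positive zero $s^\star$, called the *tail index*.

With finite data, an average of blocks can be singular or nearly so. Lemma 8 controls this outside a set $\mathcal N_K$ of inner rates, which depends on the data, $b$ and $\alpha$, and has Lebesgue measure at most $e^{-K^2}$. A regular rate is *generic* if it lies in only finitely many $\mathcal N_K$. By the Borel–Cantelli lemma, almost every $\eta>2/L$ is generic.

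## 4 The Stability Boundary

### 4.1 A fixed number of workers

Write $\log^+x=\max(\log x,0)$, and define

$$
G=\max_{w\le W}\|M^{(w)}\|,\qquad \mu_{K,W}=\mathbb E\log^+G .
$$

We call $(\alpha,\beta)$ *nonresonant* if either $\beta=0$ and $\alpha\ne1$, or $\beta>0$ and no positive power of $A$ is a multiple of the identity. This excludes $\alpha=1$ and countably many other curves.

> **Theorem 1 (The worst worker decides).** Fix $W$, $(\alpha,\beta)$ and a compact set $J$ of regular rates. As $K\to\infty$, the following hold uniformly over $\eta\in J\setminus\mathcal N_K$.
>
> (i) If $(\alpha,\beta)$ is nonresonant, then
> $$\chi=\log\rho(A)+\mu_{K,W}+o(1+\mu_{K,W}).$$
> As long as $\mu_{K,1}$ stays bounded, $\mu_{K,W}=W\mu_{K,1}+o(1)$.
>
> (ii) If $(\alpha,\beta)=(1,0)$, then $\chi=\mathbb E\log G+O(1)$.
>
> At a fixed generic rate, the expression in (ii) equals $K\gamma+\nu_W\sigma\sqrt K+o(\sqrt K)$. Here $\sigma>0$ does not depend on $W$, and $\nu_W$ is the expected maximum of $W$ independent standard Gaussians.

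Up to an error that vanishes with $K$, the stability criterion in case (i) is

$$
W\cdot\mathbb E\log^+\|M_K\|<\log\frac1{\rho(A)} .\tag{3}
$$

The reason is an asymmetry between good and bad blocks. However well the workers converge, the outer step contracts only at the rate $\rho(A)$. One worker that expands by a large factor passes that factor to the average, and dividing by $W$ barely changes its logarithm. Each added worker is another chance for this to happen.

### 4.2 Any number of workers

When $W$ is exponentially large, both the division by $W$ and the cancellation between workers matter. For $c\ge0$, define

$$
\Phi(c)=\inf_{0<s\le2}\frac{\Lambda(s)+(1-s)c}{s}.\tag{4}
$$

This function is finite, concave and upper semicontinuous on $[0,\infty)$, hence continuous, and $\Phi(0)=\gamma$.

> **Theorem 2 (Phase diagram).** Fix $(\alpha,\beta)$, a generic rate with $\rho(\bar Q)<1$, and $\varepsilon>0$. There is a $K_0$ such that the following hold for all $K\ge K_0$ and all $W\ge1$, with $c=(\log W)/K$.
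>
> (i) If $\Phi(c)\ge\varepsilon$, the algorithm is unstable and $|\chi/K-\Phi(c)|\le\varepsilon/2$.
>
> (ii) If $\Phi(c)\le-\varepsilon$ and $\rho(A)<1$, the algorithm is stable.

The mean-square theory corresponds to the single value $s=2$ in (4).

## 5 Implications for $\alpha$, $W$ and Aggregation

### 5.1 One more worker can cause divergence

We say that SGD has a *regular edge* if some interval $[\eta_1,\eta_2]$ of regular rates has $\gamma(\eta_1)<0<\gamma(\eta_2)$.

> **Corollary 3.** Suppose SGD has a regular edge. Let $(\alpha,\beta)$ be either $(1,0)$ or nonresonant with $\rho(A)<1$, and fix any $W\ge1$. For all large $K$ there is a set of inner rates of positive measure on which plain SGD converges, the algorithm is stable with each of $1,\dots,W$ workers, and it is unstable with $W+1$ workers.

The batch per worker is fixed here, so the divergent run uses more data than the convergent ones.

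**Example.** Take $b=1$ and the two features $(3,0)$ and $(1,2)$, with steps $Q_1$ and $Q_2$. All rates in $(2/9,1/3]$ are regular and have $\rho(\bar Q)<1$. At $\eta=2/9$, both steps have norm one and $\|Q_2Q_1Q_2\|<1$. Hence $\mathbb E\log\|M_3\|<0$, and so $\gamma<0$, at slightly larger rates. At $\eta=1/3$ the determinants are $-2$ and $-2/3$, so $\gamma\ge\frac14\log\frac43>0$. Two samples therefore suffice for a regular edge.

For $(\frac{1-\beta}{1+\beta})^2<\alpha<1$, the eigenvalues of $A$ are $\sqrt{\beta(1-\alpha)}\,e^{\pm i\vartheta}$. In this range, *lowering* $\alpha$ decreases the right side of (3), so a smaller outer learning rate tolerates fewer workers. The DiLoCo setting $(0.7,0.9)$ has $\cos2\vartheta=-239/600$, so $\vartheta/\pi$ is irrational by Niven's theorem and the setting is nonresonant. Its threshold in (3) is $\frac12\log(1/0.27)\approx0.65$.

### 5.2 Tail index one

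Define

$$
c_-=\sup_{0<s<1}\frac{-\Lambda(s)}{1-s},\qquad c_+=\inf_{1<s\le2}\frac{\Lambda(s)}{s-1}.
$$

> **Corollary 4.** Let $\rho(A)<1$, let the rate be generic with $\rho(\bar Q)<1$, and let $K$ be large. In (b) and (c), let $(\log W)/K\to c$.
>
> (a) If $\gamma<0$ and $s^\star>1$, the algorithm is stable for all $W$ simultaneously.
>
> (b) If $\gamma<0$ and $s^\star<1$, then $0<c_-<c_+$. The algorithm is stable for $c<c_-$, unstable for $c_-<c<c_+$, and stable for $c>c_+$.
>
> (c) If $\gamma>0$, it is unstable for $c<c_+$ and stable for $c>c_+$.
>
> Every regular edge contains an open interval of rates with $\gamma<0$ and $s^\star<1$.

For $1<s^\star<2$, the mean-square criterion demands exponentially many workers, although one is enough for the run to converge. For $s^\star<1$, adding workers to meet that criterion leads through a range in which a convergent run starts to diverge.

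### 5.3 Trimming needs only a constant number of workers

Let $W^\circ=\lfloor2/s^\star\rfloor+1$ and $k=\lceil W/(2W^\circ)\rceil$. The *trimmed average* is the average of those pseudo-gradients whose norm is at most twice the $k$-th smallest norm. It equals the ordinary average whenever all the norms are within a factor of two of each other.

> **Theorem 5 (Optimal aggregation).** Fix $(\alpha,\beta)$ and a regular rate with $\gamma<0$.
>
> (a) Let $\rho(A)<1$ and use the trimmed average as $P_t$ in (1). There is a $K_0$ such that, for all $K\ge K_0$, we have $z_t\to0$ almost surely for every $W\ge1$, and $\mathbb E\|z_t\|^2\to0$ for every $W\ge W^\circ$.
>
> (b) Let $W<2/s^\star$ and let $K$ be large. Every rule that chooses $P_t$ in the convex hull of the current pseudo-gradients has $\mathbb E\|e_t\|^2\to\infty$ whenever $e_0\ne0$. This holds even if the rule knows $\theta^*$ and the entire history.

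Together the two parts settle every $W$ except the borderline case $W=2/s^\star$.

## 6 Nonlinear Losses

The exponents of Definition 1 also govern training near an interpolating minimum of a smooth network. For sequential SGD, this principle is due to Chemnitz and Engel (2025).

Let the sample losses be $C^2$. Let $\mathcal M$ be a $C^1$ manifold of common minimizers whose tangent space at $\theta^*$ is the common kernel of the sample Hessians. Let the $h_i$ be those Hessians restricted to the normal space.

> **Proposition 6.** Suppose that $\beta=0$ or $\mathcal M=\{\theta^*\}$, and start with an empty buffer.
>
> (a) If (2) is stable, the probability that the nonlinear run converges to a point of $\mathcal M$ tends to one as $\theta_0\to\theta^*$.
>
> (b) If (2) is unstable, the fixed point $\theta^*$ has a neighborhood in the state space that almost every run leaves, from every start in it with $\theta_0\notin\mathcal M$.

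With Corollary 3, this shows that one added worker can turn an attracting minimum into a repelling one.

## 7 Discussion

Different features of the single convex function $\Lambda$ answer different stability questions. Its slope at zero decides whether SGD converges. Its value at one decides whether averaging is safe for every number of workers, and its value at two decides mean-square stability under averaging. Its value at $2/W$ decides what the best reweighting of $W$ workers can achieve.

**Extensions.** Without a common minimizer, the difference between two quadratic runs that share their minibatches still obeys (2) (Sharma et al., 2026). Theorems 1 and 2 then decide whether two such runs merge or separate.

**Limitations.** Our results are asymptotic in $K$. The block length at which they take hold depends on the data and the dimension, and we do not estimate it or test it on networks. Theorem 1 leaves out the resonant settings other than Local SGD, although Theorem 2 covers them. We treat only SGD as the inner optimizer.

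## Appendix A: Proofs

### A.1 Standard facts

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on quantities that have been fixed, but not on $K$, $t$ or the state. On a compact set $J$ of regular rates, $e^{-CK}\le\|M_Kv\|\le e^{CK}$ for unit $v$. Since the factors are symmetric and i.i.d., $M_K^\top$ has the same law as $M_K$.

**Irreducibility and proximality.** At a regular rate, no finite union of proper nonzero subspaces is invariant under all $Q_\xi$. Indeed, each $Q_i=I-\eta h_i$ would permute the members of largest dimension, so some power $Q_i^m$ would preserve each of them. Regularity makes $h_i$ a polynomial in $Q_i^m$, which contradicts Assumption 1. Moreover, some $Q_i$ has the simple dominant eigenvalue $1-\eta L$.

The law of $Q_\xi$ is thus finitely supported, strongly irreducible and proximal. For such laws, theorems of Furstenberg, Guivarc'h–Raugi and Le Page give the following (Bougerol and Lacroix, 1985, Part A, Chapters III and V).

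- **(F1)** $\frac1K\mathbb E\log\|M_Kv\|\to\gamma$, uniformly over unit $v$.
- **(F2)** $\lim_K\frac1K\mathbb E\log\|\wedge^2M_K\|<2\gamma$, where $\|\wedge^2M\|$ is the product of the two largest singular values.
- **(F3)** For some $\sigma>0$, the variables $(\log\|M_Kv\|-K\gamma)/(\sigma\sqrt K)$ have bounded second moments and converge in law to a standard Gaussian, uniformly over unit $v$.

**Concentration functions.** For a real random variable $X$, let $\mathsf Q(X,\lambda)=\sup_x\mathbb P(x\le X\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for i.i.d. $X_w$ and $\lambda'\ge\lambda>0$,

$$
\mathsf Q\Big(\sum_{w=1}^WX_w,\lambda'\Big)\le\frac{C_0\,\lambda'}{\lambda\sqrt{W(1-\mathsf Q(X_1,\lambda))}},\tag{5}
$$

where $C_0$ is an absolute constant.

**A general upper bound.** For $\delta>0$, choose a norm $\|\cdot\|_\delta$ in which $A$ has norm at most $\rho(A)+\delta$. For any aggregation rule, $z_{t+1}=Az_t-\mathsf B(e_t-P_t)$. Hence

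$$
\|e_t-P_t\|\le R\|e_t\|\quad\Longrightarrow\quad\|z_{t+1}\|_\delta\le(\rho(A)+\delta)(1+C_\delta R)\|z_t\|_\delta .\tag{6}
$$

For the ordinary average, this gives

$$
\overline\chi\le\log(\rho(A)+\delta)+\mathbb E\log(1+C_\delta\|\hat M\|).\tag{7}
$$

### A.2 Anti-concentration of one block

At a fixed rate, part (a) below is classical (Benoist and Quint, 2016, Chapter 14). We include a proof because we need uniformity in $\eta$.

**Lemma 7.** The following hold uniformly over $\eta\in J$.

(a) For unit vectors $v,f$ and $0\le r\le K$,
$$\mathbb P\big(|f^\top M_Kv|\le e^{-r}\|M_K\|\big)\le Ce^{-\kappa r}.$$
For every $y\in\mathbb R^d$, the same bound holds with $\|M_Kv+y\|$ in place of $|f^\top M_Kv|$.

(b) For each fixed $r$, we have $\sup_x\mathbb P(|\log\|M_K\|-x|\le r)\to0$.

*Proof.* By compactness it suffices to work near one regular rate $\eta_0$. In this proof, $\gamma$ is the exponent at $\eta_0$.

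**Part (a).** Write the limit in (F2) as $2\gamma-10\varepsilon$, with $\varepsilon>0$. For some $\ell$,

$$
\inf_v\mathbb E\log\|M_\ell v\|>\ell(\gamma-\varepsilon),\quad \mathbb E\log\|M_\ell\|<\ell(\gamma+\varepsilon),\quad \mathbb E\log\|\wedge^2M_\ell\|<\ell(2\gamma-9\varepsilon).
$$

These inequalities persist, with a margin, near $\eta_0$. Apply the Azuma–Hoeffding inequality to consecutive groups of $\ell$ factors. With probability at least $1-Ce^{-\kappa m}$,

$$
\min(\|M_mv\|,\|M_m^\top f\|)\ge e^{m(\gamma-\varepsilon)},\quad \|M_m\|\le e^{m(\gamma+\varepsilon)},\quad \|\wedge^2M_m\|\le e^{m(2\gamma-9\varepsilon)}.
$$

On this event, the best rank-one approximation $F$ of $M_m$ satisfies $\|M_m-F\|\le e^{m(\gamma-8\varepsilon)}$. Since $|f^\top Fv|=\|Fv\|\,\|F^\top f\|/\|F\|$, for large $m$ we get

$$
|f^\top M_mv|\ge\tfrac14e^{m(\gamma-3\varepsilon)}-e^{m(\gamma-8\varepsilon)}>e^{-5\varepsilon m}\|M_mv\|.
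$$

For $K\ge m$, condition on the first $K-m$ steps. This gives $|f^\top M_Kv|>e^{-5\varepsilon m}\|M_Kv\|$ with probability at least $1-Ce^{-\kappa m}$.

Now apply this estimate to $M_K^\top$, with $v$ as the test vector and each coordinate vector as the starting vector. Summing squares gives $\|M_Kv\|>e^{-5\varepsilon m}\|M_K\|$ with probability at least $1-Ce^{-\kappa m}$. Combine the two estimates and take $m=\lfloor r/(1+10\varepsilon)\rfloor$. For the second claim, choose $f\perp y$, which is possible because $d\ge2$.

**Part (b).** Given $r$ and $\delta>0$, (F3) provides an $m$ such that, at $\eta_0$,
$$\sup_{v,x}\mathbb P(|\log\|M_mv\|-x|\le r+1)\le\delta.$$
Near $\eta_0$, every value of $\log\|M_mv\|$ changes by less than one, so the bound holds there with $r$ in place of $r+1$. Conditioning on the first $K-m$ steps extends it to all $K\ge m$. Finally, $\log\|M_K\|-\log\|M_Kv\|$ is uniformly tight by (a). ∎

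### A.3 Rare cancellations

A single exact cancellation could end a divergent run, so high-probability estimates alone do not bound $\underline\chi$. We control the damage through the polynomial dependence on $\eta$, in the manner of Cartan's lemma.

**Lemma 8.** There are sets $\mathcal N_K$ of measure at most $e^{-K^2}$ such that, for large $K$, all $\eta\in J\setminus\mathcal N_K$ and all $W\le e^{K^2}$,
$$\big(\mathbb E(\log^+\|\mathsf T_t^{-1}\|)^2\big)^{1/2}\le CK^3.$$

*Proof.* For fixed minibatches, let $p(\eta)=\det((1-\alpha)I+\alpha\hat M)$. This is a polynomial of degree at most $m=dK$ with $p(0)=1$, so $p(\eta)=\prod_{j=1}^m(1-\omega_j\eta)$ with $\omega_j\in\mathbb C$.

For every $\omega\in\mathbb C$, we have $\int_0^K|1-\omega\eta|^{-1/2}d\eta\le4K$. Indeed, if $|\omega|\le1/(2K)$, the integrand is at most $\sqrt2$. Otherwise it is at most $\sqrt{2K}\,|\eta-1/\omega|^{-1/2}$. The arithmetic–geometric mean inequality now gives

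$$
\int_0^K\mathbb E\,|p(\eta)|^{-1/(2m)}\,d\eta\le4K.
$$

Let $\mathcal N_K$ be the set of $\eta\in(0,K]$ at which this integrand exceeds $4Ke^{2K^2}$ for some $W\le e^{K^2}$. Markov's inequality and a union bound show that its measure is at most $e^{-K^2}$. Outside it, for all $x\ge0$,

$$
\mathbb P\big(-\log|p|>2m(\log(4K)+2K^2+x)\big)\le e^{-x}.
$$

Finally, $\det\mathsf T_t=\beta^dp$ when $\beta>0$, and $\det\mathsf T_t=p$ when $\beta=0$. Since $\|\mathsf T_t\|\le e^{CK}$, we have $\|\mathsf T_t^{-1}\|\le e^{CK}/|p|$, and the claim follows. ∎

**Lemma 9.** In the setting of Lemma 8, let $S$ be a fixed seminorm on the state space. Suppose that, for every $z_0\ne0$ and every $t$, there is a random variable $g_t$ with $|g_t|\le K^2$ such that

$$
S(z_{t+1})\ge e^{g_t}S(z_t)\qquad\text{and}\qquad S(z_{t+1})\ge e^{-K^2}\|z_{t+1}\|\tag{8}
$$

with probability at least $1-Ce^{-\kappa K}$. Then, as $K\to\infty$,
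$$\underline\chi\ge\liminf_{\ell\to\infty}\,\inf_{z_0\ne0}\frac1\ell\sum_{t<\ell}\mathbb E g_t-o(1).$$

*Proof.* Consider the norm $V(z)=\max(S(z),e^{-K^2}\|z\|)$. We always have
$$V(z_{t+1})\ge \frac{e^{-K^2}}{C\|\mathsf T_t^{-1}\|}\,V(z_t).$$
If (8) holds at both $t-1$ and $t$, then $V(z_t)=S(z_t)$, and so $V(z_{t+1})\ge e^{g_t}V(z_t)$. Lemma 8 and the Cauchy–Schwarz inequality give, for $t\ge1$,

$$
\mathbb E\log\frac{V(z_{t+1})}{V(z_t)}\ge\mathbb Eg_t-CK^3e^{-\kappa K/2}.
$$

At $t=0$ the left side is at least $-CK^3$. Sum over $t$, and use that $V$ is equivalent to the Euclidean norm for each fixed $K$. ∎

### A.4 Proof of Theorem 1

Write $\mu=\mu_{K,W}$, and let $G_t$ be the value of $G$ at step $t$. All estimates below are uniform in $\eta$, in $t$ and in the start.

**Blocks of moderate size are rare.** By Lemma 7(b) and a union bound, for each fixed $r$,

$$
\sup_x\mathbb P(|\log G-x|\le r)\to0.\tag{9}
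$$

With Markov's inequality, this gives $\mathbb E\min(G,1)\le e^{-r}+o(1)+\mu/r$ for every $r>0$. Hence

$$
\mathbb P(G\ge1)\le\mathbb E\min(G,1)=o(1+\mu).\tag{10}
$$

The last claim of part (i) follows from (10) for one worker and the inequalities
$$W\mu_{K,1}\,\mathbb P(\|M_K\|<1)^{W-1}\le\mu_{K,W}\le W\mu_{K,1}.$$

**The upper bound in (i).** We have $\|\hat M\|\le G$ and
$$\log(1+C_\delta G)\le\log^+G+C_\delta\min(G,1).$$
Apply (7) and (10), and then let $\delta\to0$. Note that $\rho(A)>0$ because $\alpha\ne1$.

**The workers rarely cancel.** We claim that, for $v\in\mathbb R^d$ and $y\in\mathbb C^d$ not both zero, and for $0\le r\le K$,

$$
\mathbb P\big(\|\hat Mv+y\|\le e^{-r}\max(\|y\|,G\|v\|)\big)\le Ce^{-\kappa r}.\tag{11}
$$

We may assume $r>\log(2W)$. The event then forces $\|y\|<2G\|v\|$. It therefore implies that, for some $w$,
$$\Big\|\sum_{w'}M^{(w')}v+W\operatorname{Re}y\Big\|\le2We^{-r}\|M^{(w)}\|\,\|v\|.$$
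For each $w$, condition on the other workers and apply Lemma 7(a). A union bound proves (11).

**The error is rarely small compared with the state.** Fix an integer $m$. We show that there is a $\delta_1>0$ such that, in any $m$ consecutive steps, the expected number of times with $\|e_t\|<\delta_1\|z_t\|$ is at most $1+o(1)$.

This is trivial for $\beta=0$, so let $\beta>0$. Then $A$ is invertible, and direct multiplication gives

$$
A^2\begin{bmatrix}0\\1\end{bmatrix}=\beta^2(1-\alpha)\,\mathsf B.\tag{12}
$$

Call step $t$ *clean* if $\|\hat M_te_t\|/\|z_t\|\notin[\delta_1,1/\delta_1]$. For fixed $\delta_1$, each step is clean with probability $1-o(1)$, by (9) and by (11) with $y=0$. It therefore suffices to show that, for small $\delta_1$, a window of $m$ clean steps contains at most one time with $\|e_t\|<\delta_1\|z_t\|$.

Suppose not. Let $\delta_1\to0$ and pass to limits of the directions $z_t/\|z_t\|$. We obtain unit vectors $v_t$ with $v_i,v_j\in\ker\mathsf E$ for some $i<j$. By (2), each $v_{t+1}$ is either a multiple of $Av_t$ or lies in the range of $\mathsf B$. That range is $A^2\ker\mathsf E$ by (12). Hence $v_j\in A^n\ker\mathsf E$ for some $n\ge1$.

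Viewing $A$ as a $2\times2$ matrix, we conclude that $(0,1)^\top$ is an eigenvector of $A^n$. So is the linearly independent vector $A(0,1)^\top$, with the same eigenvalue. Thus $A^n$ is a multiple of the identity, which contradicts nonresonance.

**The slowest coordinate.** Let $\lambda\in\mathbb C$ be an eigenvalue of $A$ with $|\lambda|=\rho(A)$. For $\beta>0$, let $(p_1,p_2)$ be a left eigenvector for $\lambda$. Since $(1,0)$ is not a left eigenvector, $p_2\ne0$. By (12) we may normalize so that $(p_1,p_2)\mathsf B=-1$. Put $q_t=p_1e_t+p_2u_{t-1}$. For $\beta=0$, put $q_t=e_t/\alpha$. In both cases,

$$
q_{t+1}=\lambda q_t+\hat M_te_t,\qquad \|z_t\|\le C\max(\|q_t\|,\|e_t\|).
$$

We apply Lemma 9 with $S(z_t)=\|q_t\|$. Define

$$
R_t=\max(\rho(A)\|q_t\|,G_t\|e_t\|),\quad X_t=\log\frac{G_t\|e_t\|}{\rho(A)\|q_t\|},\quad Y_t=\min\Big(K,\log^+\frac{R_t}{\|q_{t+1}\|}\Big),
$$

where $X_t=\pm\infty$ is allowed. Applying (11) conditionally on the past gives $\mathbb P(Y_t\ge r)\le Ce^{-\kappa r}$ for all $r\ge0$.

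On the event $Y_t<K$ we have $\|q_{t+1}\|\ge e^{-Y_t}R_t$. Since $R_t\ge e^{-CK}\|z_{t+1}\|$, the second inequality in (8) holds on this event. If $q_t\ne0$, we also have

$$
\log\frac{\|q_{t+1}\|}{\|q_t\|}\ge\log\rho(A)+X_t^+-Y_t.\tag{13}
$$

**The lower bound in (i).** Fix $\delta\in(0,1)$ and put $Z_t=(Y_t-\delta X_t^+)^+$. To bound $\mathbb EZ_t$, fix a large $r$ and consider three cases.

- If $X_t<-r$, then $Y_t\le-\log(1-e^{-r})$ by the triangle inequality.
- The event $|X_t|\le r$ has probability $o(1)$ by (9). It contributes $o(1)$ because $\mathbb EY_t^2\le C$.
- The event $X_t>r$ contributes at most $\mathbb E(Y_t-\delta r)^+\le Ce^{-\kappa\delta r}$.

Since $r$ is arbitrary, $\mathbb EZ_t=o(1)$.

When $\|e_t\|\ge\delta_1\|z_t\|$, we have $X_t\ge\log G_t-r_0$ for a constant $r_0\ge0$. By (13), the first inequality in (8) therefore holds on $Y_t<K$ with

$$
g_t=\log\rho(A)+(1-\delta)\,\mathbf 1\{\|e_t\|\ge\delta_1\|z_t\|\}\,(\log G_t-r_0)^+-Z_t .
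$$

It holds trivially if $q_t=0$, and $|g_t|\le CK$. The variable $G_t$ is independent of $z_t$, and (10) gives
$$\mathbb E(\log G-r_0)^+\ge\mu-r_0\,\mathbb P(G\ge1)=\mu-o(1+\mu).$$
Lemma 9 now yields

$$
\underline\chi\ge\log\rho(A)+(1-\delta)(1-1/m)\,\mu-o(1+\mu).
$$

Since $\delta$ and $m$ are arbitrary, part (i) follows.

**Part (ii).** Here $\mathsf T_t=\hat M_t$, so $\overline\chi\le\mathbb E\log G$. For the lower bound, define $Y_t$ as above with $R_t=G_t\|e_t\|$ and $q_{t+1}=e_{t+1}$. By (11), $\mathbb EY_t\le C$. Lemma 9 with $S=\|\cdot\|$ and $g_t=\log G_t-Y_t$ gives $\underline\chi\ge\mathbb E\log G-C$.

Finally, $\log\|M_K\|-\log\|M_Kv\|$ lies in $[0,CK]$, so it is bounded in $L^2$ by Lemma 7(a). Thus (F3) also holds for $\log\|M_K\|$. Independence and uniform integrability give the expansion of $\mathbb E\log G$. ∎

### A.5 Proof of Theorem 2

Let $\Phi_s(c)$ be the quotient in (4), and let $c_*=\max(\Lambda(2),0)+2$. For $c\ge c_*$ we have $\Phi(c)\le\Phi_2(c)\le-1$.

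**Upper bounds.** Put $X=(\|\hat M\|-\rho(\bar Q)^K)^+$. For $0<s\le2$,

$$
\mathbb EX^s\le4d\,W^{1-s}\,\mathbb E\|M_K\|^s=e^{sK(\Phi_s(c)+o(1))},\tag{14}
$$

where the $o(1)$ does not depend on $W$. For $s\le1$, this follows from the subadditivity of $x\mapsto x^s$. For $1\le s\le2$, use $X\le\|\hat M-\bar Q^K\|_F$. Symmetrization and Jensen's inequality give

$$
\mathbb EX^s\le2^sW^{-s}\,\mathbb E\Big(\sum_w\|M^{(w)}\|_F^2\Big)^{s/2}\le2^sW^{1-s}\,\mathbb E\|M_K\|_F^s .
$$

With $s'=\min(s,1)$, another use of Jensen's inequality gives

$$
\mathbb E\log(1+C\|\hat M\|)\le C\rho(\bar Q)^K+\frac1{s'}\log\big(1+C^{s'}e^{s'K(\Phi_s(c)+o(1))}\big).
$$

Given $\delta>0$, continuity of $\Phi$ and compactness provide a finite set of values of $s$ with $\min_s\Phi_s\le\Phi+\delta$ on $[0,c_*]$. For $c\ge c_*$ we use $s=2$. Together with (7), this proves (ii) and the upper bound in (i), uniformly in $W$.

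**Large deviations of one block.** The next lemma is a large-deviation lower bound (compare Sert, 2019) that is uniform in the starting vector and in an additive shift. Its proof uses the quasi-multiplicativity idea of Feng (2009).

**Lemma 10.** At a regular rate there is a convex set $\mathcal A\subset(-\infty,C]\times[0,\infty)$ with the following properties.

(a) It contains a point of the form $(x,0)$, and $\sup_{(x,\zeta)\in\mathcal A}(sx-\zeta)\ge\Lambda(s)$ for every $s>0$.

(b) For $(x,\zeta)\in\mathcal A$, $\delta>0$ and all large $K$,
$$\inf_{\|v\|=1,\;y\in\mathbb R^d}\mathbb P\big(\|M_Kv+y\|\ge e^{K(x-\delta)}\big)\ge e^{-K(\zeta+\delta)}.$$

*Proof.* Let $\pi_K(r)=\inf_{\|v\|=1}\mathbb P(\|M_Kv\|\ge r)$. Let $\mathcal A$ be the closure of the set of pairs $(x,\zeta)$ with $\pi_K(e^{Kx})\ge e^{-K\zeta}$ for all large $K$. We have
$$\pi_{K+K'}(rr')\ge\pi_K(r)\,\pi_{K'}(r'),\qquad \pi_K(e^{-CK})=1.$$
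The second relation gives $(-C,0)\in\mathcal A$. Splitting a block into two parts in a fixed proportion shows that $\mathcal A$ is convex. Splitting it into groups of $m$ steps shows that $(x,\zeta)\in\mathcal A$ as soon as $\pi_m(e^{mx})\ge e^{-m\zeta}$ for a single $m$.

By Lemma 7(a), there are $\ell$ and $a>0$ such that, for all unit $f$ and $v$,

$$
\mathbb P(|f^\top M_\ell v|\ge a)\ge\tfrac12 .\tag{15}
$$

Apply (15) to the first $\ell$ steps of a block, with $f$ a top right singular vector of the product of the remaining $m$ steps. This gives
$$\pi_{m+\ell}(ar)\ge\tfrac12\mathbb P(\|M_m\|\ge r).$$
Since $|\log\|M_m\||\le Cm$, a dyadic decomposition provides an $r$ with
$$r^s\,\mathbb P(\|M_m\|\ge r)\ge\mathbb E\|M_m\|^s/(C_sm).$$
Letting $m\to\infty$ proves (a).

For (b), apply (15) to the last $\ell$ steps with $f\perp y$. This gives $\mathbb P(\|M_{K+\ell}v+y\|\ge ar)\ge\frac12\pi_K(r)$. ∎

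**The sum over workers.** Put $\Psi(c)=\Phi(c)+c$. We claim that, for fixed $c\ge0$ and $\delta>0$, and for all $W\ge e^{cK}$,

$$
\sup_{\|v\|=1,\;y}\mathbb P\Big(\Big\|\sum_wM^{(w)}v+y\Big\|\le e^{K(\Psi(c)-\delta)}\Big)\le Ce^{-\kappa K}.\tag{16}
$$

For $c=0$, condition on all workers but one. By (F1) and the Azuma–Hoeffding inequality, $\|M_K\|\ge e^{K(\gamma-\delta/2)}$ outside an exponentially small event. Lemma 7(a) then gives (16).

For $c>0$, let
$$\psi=\sup\{x+(c-\zeta)/2:(x,\zeta)\in\mathcal A,\ \zeta<c\}.$$
This convex program has a finite value and satisfies Slater's condition. Hence there is a multiplier $\tau\ge0$ such that
$$x+(\tfrac12+\tau)(c-\zeta)\le\psi\qquad\text{on all of }\mathcal A.$$
Define $s\in(0,2]$ by $1/s=\frac12+\tau$. Lemma 10(a) gives $\psi\ge(\Lambda(s)+c)/s\ge\Psi(c)$.

By Lemma 10(b), we can therefore choose $x$ and $\zeta<c$ such that $x+(c-\zeta)/2>\Psi(c)-\delta/2$ and, for large $K$ and all unit $v$ and all $y$,

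$$
\mathbb P(\|M_Kv+y\|\ge e^{Kx})\ge e^{-K\zeta}.\tag{17}
$$

Let $\lambda=e^{Kx}/\sqrt d$. By (17), $M_Kv$ misses every cube of side $\lambda$ with probability at least $e^{-K\zeta}$. Some coordinate $X_1$ of $M_Kv$ thus satisfies $1-\mathsf Q(X_1,\lambda)\ge e^{-K\zeta}/d$. Apply (5) to this coordinate, with
$$\lambda'=\lambda\,e^{K((c-\zeta)/2-\delta')},\qquad 0<\delta'<\tfrac12\min(\delta,c-\zeta).$$
The right side of (5) is at most $Ce^{-\delta'K}$, and $\lambda'/2\ge e^{K(\Psi(c)-\delta)}$ for large $K$. This proves (16).

**The lower bound in (i).** Here $c\le c_*$. Apply (16) on a fine finite grid in $[0,c_*]$ and use the continuity of $\Psi$. Uniformly in $c$, in unit $v$ and in $y$, we obtain
$$\mathbb P\big(\|\hat Mv+y\|\ge e^{K(\Phi(c)-2\delta)}\big)\ge1-Ce^{-\kappa K}.$$
Now $e_{t+1}=\alpha(1+\beta)\hat M_te_t+\mathsf EAz_t$, and the last term is determined by the past. The first inequality in (8) therefore holds with
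$$S(z_t)=\|e_t\|,\qquad g_t=K(\Phi(c)-2\delta)+\log(\alpha(1+\beta)).$$
The second is trivial for $\beta=0$. For $\beta>0$ it follows from the first, because
$$\alpha\beta u_t=((1-\alpha)I+\alpha\hat M_t)e_t-e_{t+1}$$
then gives $\|u_t\|\le e^{CK}\|e_{t+1}\|$. Lemma 9 completes the proof. ∎

### A.6 Proof of Corollaries 3 and 4

**Corollary 3.** On $[\eta_1,\eta_2]$, every value of $\log\|M_K\|$ is Lipschitz in $\eta$ with constant $e^{CK}$. Any rate $\eta_K$ in this range thus lies in an interval of length $e^{-2CK}$ on which these values change by $o(1)$. For large $K$, a subset of this interval of positive measure avoids $\mathcal N_K$. It remains to choose $\eta_K$.

In the nonresonant case, put $B=\log(1/\rho(A))$. At $\eta_1$ we have $\mu_{K,1}\le\mathbb E\|M_K\|^s/s\to0$ for small $s$. At $\eta_2$ we have $\mu_{K,1}\ge K\gamma\to\infty$. By continuity, we can choose $\eta_K$ with $\mu_{K,1}=B/(W+\frac12)$. For $W'\le W+1$ workers, Theorem 1(i) gives

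$$
\chi=B\Big(\frac{W'}{W+1/2}-1\Big)+o(1),
$$

which has the required signs. By (10), $\|M_K\|\to0$ in probability, while $\mu_{K,1}$ stays bounded. Hence $K\gamma\le\mathbb E\log\|M_K\|\to-\infty$, and SGD converges.

For $(\alpha,\beta)=(1,0)$, let $m_{W'}$ be the value of $\mathbb E\log G$ with $W'$ workers. Among $W+1$ workers, the last attains the maximum with probability at least $1/(W+1)$. By Lemma 7(b), the probability that it does so by a bounded logarithmic margin tends to zero. Hence $m_{W+1}-m_W\to\infty$, uniformly in $\eta$.

For large $K$, the sum $m_W+m_{W+1}$ is positive at $\eta_2$. It is negative at $\eta_1$, because $m_{W'}\le s^{-1}\log(W'\,\mathbb E\|M_K\|^s)$. Let $\eta_K$ be a zero of this sum. Then
$$K\gamma\le m_1\le\dots\le m_W\to-\infty,\qquad m_{W+1}\to+\infty,$$
and Theorem 1(ii) applies. ∎

**Corollary 4.** Taking $s=1$ in (4) gives $\Phi\le\Lambda(1)$, which proves (a).

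In cases (b) and (c), $\Lambda(1)>0$. By (4), $\Phi(c)<0$ exactly when $c<c_-$ or $c>c_+$. Let $x$ be a subgradient of $\Lambda$ at $1$, and put $c_1=x-\Lambda(1)$, which is nonnegative by convexity. The inequality $\Lambda(s)\ge\Lambda(1)+x(s-1)$ gives $\Phi(c_1)\ge\Lambda(1)>0$.

By continuity and concavity, the interval $\{\Phi\ge0\}$ has nonempty interior, and $\Phi>0$ on that interior. Since $\Phi(0)=\gamma$, parts (b) and (c) follow from Theorem 2.

For the last claim, note that $\gamma$ is continuous on regular rates. It is the infimum over $K$ of the continuous functions $\frac1K\mathbb E\log\|M_K\|$. By (F1) and superadditivity, it is also the supremum of the continuous functions $\frac1K\inf_v\mathbb E\log\|M_Kv\|$.

Let $\eta_0$ be the first zero of $\gamma$ in $[\eta_1,\eta_2]$. By (F3), $\inf_v\mathbb E\|M_mv\|>1$ at $\eta_0$ for some $m$, and this persists at nearby rates. This quantity is supermultiplicative in $m$, so $\Lambda(1)>0$ at those rates. Just below $\eta_0$ we therefore have $\gamma<0$ and $s^\star<1$. ∎

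### A.7 Proof of Theorem 5

**Part (a).** Write $m=W^\circ$ and $X_w=\|M^{(w)}_t\|$, and let $X_{(k)}$ be the $k$-th smallest of the $X_w$. The $k$-th smallest pseudo-gradient norm is at most $(1+X_{(k)})\|e_t\|$. Every retained worker therefore satisfies
$$\|M_t^{(w)}e_t\|\le\min(X_w,\,3+2X_{(k)})\,\|e_t\|.$$
At least $k$ workers are retained, so (6) applies with

$$
R=2X_{(k)}+\frac1k\sum_{w=1}^W\min(X_w,3).
$$

These variables are i.i.d. across outer steps.

Let $W\ge m$. Since $W/k\le2m$ and $X_1\to0$ in probability, the second term of $R$ tends to zero in $L^2$, uniformly in $W$.

For the first term, at least $n=W-k+1$ of the $X_w$ are at least $X_{(k)}$, and $n\ge\max(m,W/2)$. Summing over subsets $\mathcal I$ of $m$ workers gives

$$
\binom nmX_{(k)}^2\le\sum_{|\mathcal I|=m}\ \prod_{w\in\mathcal I}X_w^{2/m}.
$$

Since $\binom Wm/\binom nm\le(2m)^m$, independence yields
$$\mathbb EX_{(k)}^2\le(2m)^m\big(\mathbb E\|M_K\|^{2/m}\big)^m.$$
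The right side tends to zero because $2/m<s^\star$. Thus $\mathbb ER^2\to0$, uniformly in $W\ge m$. By (6), $\mathbb E\|z_t\|^2$ decays geometrically for large $K$, which also implies almost-sure convergence.

Only finitely many $W<m$ remain. For these, $R\le3\sum_wX_w$. Taking $0<s<\min(1,s^\star)$ gives $\mathbb E\log(1+CR)\le\mathbb E(CR)^s/s\to0$. Almost-sure convergence follows from (6) and the strong law of large numbers.

**Part (b).** Since $2/W>s^\star$, we have $\Lambda(2/W)>0$. By Lemma 10, (17) holds for some pair $(x,\zeta)$ with $2x-W\zeta>0$.

Condition on the past, and suppose $e_t\ne0$. Then $e_{t+1}/(\alpha(1+\beta)\|e_t\|)$ is a convex combination of the vectors $M_t^{(w)}v+y$, where the unit vector $v$ and the shift $y$ are determined by the past.

Fix $N_d$ unit vectors such that every $q\in\mathbb R^d$ has $f^\top q\ge\|q\|/2$ for one of them. By (17), one such $f$ satisfies
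$$\mathbb P\big(f^\top(M_Kv+y)\ge e^{Kx}/2\big)\ge e^{-K\zeta}/N_d.$$
If this inequality holds for all $W$ workers, it holds for every convex combination of them. Therefore

$$
\mathbb E\|e_{t+1}\|^2\ge\tfrac14\alpha^2(1+\beta)^2N_d^{-W}e^{K(2x-W\zeta)}\,\mathbb E\|e_t\|^2,
$$

and the factor on the right exceeds one for large $K$. ∎

### A.8 Proof of Proposition 6

Choose $C^1$ coordinates $(p,n)$ on the state space in which the minimizers with an empty buffer are $\{n=0\}$. Choose them to agree to first order with the orthogonal splitting at $\theta^*$. An outer step is one of finitely many $C^1$ maps, each fixing $\{n=0\}$ pointwise. For every $\delta>0$ there is therefore a bounded neighborhood $U$ of the fixed point in which

$$
n_{t+1}=(\mathsf T_t+\Delta_t)n_t,\qquad\|\Delta_t\|\le\delta,\qquad\|p_{t+1}-p_t\|\le C\|n_t\|.
$$

After the run leaves $U$, continue the sequence $n_t$ with $\Delta_t=0$.

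If $\overline\chi<0$, then $\mathbb E\log(\|\mathsf T_{\ell-1}\cdots\mathsf T_0\|+\delta')<0$ for some $\ell$ and some $\delta'>0$. For small $\delta$, the strong law gives $\sum_t\|n_t\|\le Z\|n_0\|$, where $Z$ is almost surely finite and does not depend on the start. With probability tending to one as $\theta_0\to\theta^*$, the run thus stays in $U$ and converges.

If $\underline\chi>0$, every value of $\mathsf T_t$ is invertible, and $\inf_{\|z\|=1}\mathbb E\log\|\mathsf T_{\ell-1}\cdots\mathsf T_0z\|>0$ for some $\ell$. For small $\delta$, the increments of $\log\|n_{j\ell}\|$ are bounded, and their conditional means are bounded below by a positive constant. Hence $\|n_t\|\to\infty$ almost surely, and the run leaves $U$. ∎

## References

- A. Agarwala (2026). High dimensional theory of two-phase optimizers. arXiv:2603.26954.
- G. Ben Arous, L. Bogachev and S. Molchanov (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
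- Y. Benoist and J.-F. Quint (2016). *Random Walks on Reductive Groups.* Springer.
- P. Bougerol and J. Lacroix (1985). *Products of Random Matrices with Applications to Schrödinger Operators.* Birkhäuser.
- D. Chemnitz and M. Engel (2025). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- F. Comets, G. Moreno and A. Ramírez (2017). Random polymers on the complete graph. arXiv:1707.01588.
- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- B. Derrida, M. Evans and E. Speer (1993). Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156.
- A. Douillard et al. (2023). DiLoCo: distributed low-communication training of language models. arXiv:2311.08105.
- D.-J. Feng (2009). Lyapunov exponents for products of matrices and multifractal analysis, Part II. *Israel J. Math.* 170.
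- N. Gupta, S. Liu and N. Vaidya (2020). Byzantine fault-tolerant distributed machine learning using stochastic gradient descent and norm-based comparative gradient elimination. Preprint.
- M. Gürbüzbalaban, U. Şimşekli and L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML.*
- M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan and L. Zhu (2022). Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.
- L. Hodgkinson and M. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML.*
- K. H. Huang and B. Hanin (2026). Top singular value in sum-products of random matrices. arXiv:2607.04047.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus and M. Zaheer (2025). Understanding outer optimizers in Local SGD. arXiv:2509.10439.
- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS.*
- R. Mulayoff and T. Michaeli (2024). Exact mean square linear stability analysis for SGD. *COLT.*
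- B. Rogozin (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6.
- C. Sert (2019). Large deviation principle for random matrix products. *Ann. Probab.* 47.
- N. Sharma, L. Gomezjurado Gonzalez, G. Talluri, S. Chandar and H. Naganuma (2026). Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
- S. Stich (2019). Local SGD converges fast and communicates little. *ICLR.*
- H. Yang, P. Qiu and J. Liu (2022). Taming fat-tailed noise in federated learning. arXiv:2210.00690.
- M. Zhang, J. Lucas, G. Hinton and J. Ba (2019). Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS.*
- L. Ziyin, B. Li, T. Galanti and M. Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
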